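# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR THE SSOR-LIKE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Dai and Wang determined the exact convergence region of the SSOR-like method for augmented systems whose leading block and preconditioner are symmetric positive definite and whose off-diagonal block has full column rank. This paper gives a short proof of their theorem under the same hypotheses. After a cyclic shift of its substeps, the method comes from a splitting $M-N$ with $M+N$ symmetric, and one identity then gives both necessity and sufficiency. The proof needs no functional equation for the eigenvalues and no criterion for the roots of a quadratic.

AMS Mathematics Subject Classification: 65F10.

Key words and phrases: Augmented system, SSOR-like method, convergence region, energy identity.

## 1. Introduction

Throughout, $A\in\mathbb R^{m\times m}$ is symmetric positive definite and $B\in\mathbb R^{m\times n}$ has full column rank. We consider the augmented system

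$$Kz=b,\qquad K=\begin{pmatrix}A&B\\-B^T&0\end{pmatrix},\quad z=\begin{pmatrix}x\\y\end{pmatrix},\quad b=\begin{pmatrix}p\\-q\end{pmatrix}.\tag{1.1}$$

Such systems come from constrained minimization and from discretized flow problems, and many relaxation methods have been adapted to them. Golub, Wu and Yuan [1] introduced the SOR-like method, and Bai, Parlett and Wang [2] its two-parameter version, GSOR. Symmetric variants were studied in [3,4,5,6]. Liang, Dai and Wang [6, Theorem 3.1] gave a necessary and sufficient condition for the convergence of their variant, the SSOR-like method.

The established route to such a condition, taken in [1,2,3,6], is to compute the spectrum. In [6] it has four stages. The iteration matrix is multiplied out, and the exceptional eigenvalue $(1-\omega)^2$ is examined by cases. The other eigenvalues are then matched, in both directions, with those of a preconditioned Schur complement through a quadratic equation. Finally, Young's root criterion [7] is applied to that equation. Various methods of this family are known to be equivalent, at least at their optimal parameters [8,9]. However, a reduction to GSOR followed by an appeal to [2] would still rest on the quadratic equation and the root criterion.

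Here we replace the computation of the spectrum by one identity for a quadratic form. The technique is classical. It underlies the Ostrowski–Reich, Householder–John and Stein theorems (see [7,10]), and testing with the sum of two consecutive iterates is standard for difference schemes [11]. Norm arguments give convergence estimates for Uzawa-type methods in [12,13]. Positive definiteness of a block matrix is also a familiar sufficient condition for primal-dual methods (see [14] and its references). Our contribution is to observe that, for the shifted SSOR-like method, the sum of the two splitting matrices supplies a form that detects the exact convergence region.

Section 2 defines the method and shifts its substeps. Section 3 proves the convergence theorem. Sections 4 and 5, which the proof does not use, recover the functional equation of [6] and give an example.

## 2. The SSOR-like method

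Let $Q\in\mathbb R^{n\times n}$ be symmetric positive definite, and let $\omega,\alpha,\beta$ be real with $\alpha+\beta=1$. Write $K=D-L-U$, where

$$D=\begin{pmatrix}A&0\\0&Q\end{pmatrix},\quad L=\begin{pmatrix}0&0\\B^T&\alpha Q\end{pmatrix},\quad U=\begin{pmatrix}0&-B\\0&\beta Q\end{pmatrix}.$$

The SSOR-like method of [6] is

$$\begin{aligned}(D-\omega L)z^{(k+\frac12)}&=[(1-\omega)D+\omega U]z^{(k)}+\omega b,\\(D-\omega U)z^{(k+1)}&=[(1-\omega)D+\omega L]z^{(k+\frac12)}+\omega b.\end{aligned}\tag{2.1}$$

Put

$$\tau=\omega(2-\omega)=1-(1-\omega)^2,\qquad d=(1-\omega\alpha)(1-\omega\beta).$$

The method is defined exactly when $d\ne0$, which we assume, as in [6]. Let $\mathcal T$ be its iteration matrix. Convergence from every starting vector means $\mathcal T^k\to0$, or equivalently that the spectral radius $\rho(\mathcal T)$ is less than $1$.

**Lemma 2.1.** *The matrix $\mathcal T$ has the same characteristic polynomial as $G=M^{-1}N$, where*

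$$M=\begin{pmatrix}A&\tau B\\0&dQ\end{pmatrix},\qquad N=\begin{pmatrix}(1-\tau)A&0\\\tau B^T&dQ\end{pmatrix}.$$

*Proof.* Take $b=0$. Since $\alpha+\beta=1$, the four block rows of (2.1), in the order in which they are solved, read

$$\begin{aligned}x^{(k+\frac12)}&=(1-\omega)x^{(k)}-\omega A^{-1}By^{(k)},\\
y^{(k+\frac12)}&=y^{(k)}+\tfrac{\omega}{1-\omega\alpha}Q^{-1}B^Tx^{(k+\frac12)},\\
y^{(k+1)}&=y^{(k+\frac12)}+\tfrac{\omega}{1-\omega\beta}Q^{-1}B^Tx^{(k+\frac12)},\\
x^{(k+1)}&=(1-\omega)x^{(k+\frac12)}-\omega A^{-1}By^{(k+1)}.\end{aligned}$$

The two fractions add up to $\tau/d$. Hence $\mathcal T=X_\omega YX_\omega$, where

$$X_\omega=\begin{pmatrix}(1-\omega)I&-\omega A^{-1}B\\0&I\end{pmatrix},\qquad Y=\begin{pmatrix}I&0\\\frac\tau dQ^{-1}B^T&I\end{pmatrix}.$$

A cyclic shift of the factors preserves the characteristic polynomial and gives $X_\omega^2Y=X_\tau Y$. This matrix sends $(x,y)$ to $(x',y')$, where

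$$y'=y+\tfrac\tau dQ^{-1}B^Tx,\qquad x'=(1-\tau)x-\tau A^{-1}By'.$$

These two equations say that $Mz'=Nz$. □

The last display is the GSOR step of [2] with parameters $\tau$ and $\tau/d$, with $y$ updated first. We use no result about GSOR.

## 3. The convergence analysis

**Theorem 3.1** ([6, Theorem 3.1]). *Let $A$ and $Q$ be symmetric positive definite, let $B$ have full column rank, and let $\alpha+\beta=1$ and $d\neq0$. Denote by $\mu_{\max}$ the spectral radius of $Q^{-1}B^TA^{-1}B$. Then the method (2.1) converges if and only if*

$$0<\omega<2,\qquad(1-\omega\alpha)(1-\omega\beta)>0,\qquad\frac{\mu_{\max}\,\omega^2(2-\omega)^2}{(1-\omega\alpha)(1-\omega\beta)}<2+2(1-\omega)^2.\tag{3.1}$$

*Proof.* By Lemma 2.1, convergence means $\rho(G)<1$. Since $\det G=(1-\omega)^{2m}$, this forces $0<\omega<2$ (Kahan's argument, see [7]). So we may assume $0<\omega<2$, that is, $\tau>0$. Observe that

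$$M-N=\tau K,\qquad H:=M+N=\begin{pmatrix}(2-\tau)A&\tau B\\\tau B^T&2dQ\end{pmatrix}=H^T.$$

Let $z=(x,y)\in\mathbb C^{m+n}$ and $z'=(x',y')=Gz$. The equation $Mz'=Nz$ can be written as $H(z-z')=\tau K(z+z')$. Multiply by the conjugate transpose $(z+z')^*$ and take real parts. The skew-symmetric part of $K$ drops out, leaving

$$z^*Hz-z'^*Hz'=\tau\,(x+x')^*A(x+x').\tag{3.2}$$

We claim that $\rho(G)<1$ if and only if $H$ is positive definite.

Suppose $\rho(G)<1$. Along each sequence $z,Gz,G^2z,\dots$ the form of $H$ is nonincreasing by (3.2), and it tends to $0$. Hence $z^*Hz\ge0$. Moreover, $H=M(I+G)$ is nonsingular, so $H$ is positive definite.

Conversely, suppose $H$ is positive definite, and let $z'=Gz=\lambda z$ with $z\ne0$. Then $\lambda\ne-1$, because $(1+\lambda)Mz=Hz\ne0$. Also $x\ne0$, since otherwise $x'=0$ and $Mz'=Nz$ gives $By'=0$ and $y'=y$, whence $z=0$. Now (3.2) reads

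$$(1-|\lambda|^2)\,z^*Hz=\tau\,|1+\lambda|^2\,x^*Ax>0,$$

so $|\lambda|<1$. This proves the claim.

Finally, $2-\tau=1+(1-\omega)^2>0$. Thus $H$ is positive definite exactly when its Schur complement $2dQ-\frac{\tau^2}{2-\tau}B^TA^{-1}B$ is. Since $\mu_{\max}$ is the maximum of the Rayleigh quotient $y^TB^TA^{-1}By/y^TQy$ over real $y\neq0$, this means

$$\mu_{\max}\,\tau^2<2d\,(2-\tau).$$

This inequality forces $d>0$, so it is equivalent to the last two conditions of (3.1). □

## 4. The functional equation

The functional equation of [6] is no longer needed for convergence, but it also follows directly from Lemma 2.1.

**Theorem 4.1.** *Under the hypotheses of Theorem 3.1, let $c=(1-\omega)^2$, and let $\mu_1,\dots,\mu_n$ be the eigenvalues of $Q^{-1}B^TA^{-1}B$, with multiplicity. Then*

$$\det(\lambda I-\mathcal T)=(\lambda-c)^{m-n}\prod_{j=1}^n\Big[(\lambda-1)(\lambda-c)+\frac{\tau^2\mu_j}{d}\lambda\Big].\tag{4.1}$$

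*Proof.* For $\lambda\ne c$, eliminating the leading block $(\lambda-c)A$ of $\lambda M-N$ gives

$$\det(\lambda M-N)=(\lambda-c)^m\det A\cdot\det\Big[(\lambda-1)dQ+\frac{\lambda\tau^2}{\lambda-c}B^TA^{-1}B\Big].$$

Division by $\det M=\det A\cdot\det(dQ)$ yields (4.1). Both sides of (4.1) are polynomials, so it also holds at $\lambda=c$. □

**Remark 4.1.** Assume $\omega\ne0,2$, as in [6], and consider the equation

$$d(1-\lambda)(\lambda-c)=\mu\lambda\tau^2.$$

By (4.1), if $\mu$ is one of the $\mu_j$, then every solution $\lambda$ is an eigenvalue of $\mathcal T$. If $\lambda\ne0,c$ is an eigenvalue of $\mathcal T$, then the unique solution $\mu$ is one of the $\mu_j$. These are the two assertions of [6, Theorem 2.1].

## 5. Numerical example

Take $m=n=1$, $A=B=Q=1$, $\alpha=0$ and $\beta=1$. For $\omega=\frac12$ we have $\tau=\frac34$, $d=\frac12$ and

$$G=\begin{pmatrix}-7/8&-3/4\\3/2&1\end{pmatrix},\qquad H=\begin{pmatrix}5/4&3/4\\3/4&1\end{pmatrix}.$$

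The matrix $H$ is positive definite, so the method converges. For $z=(1,0)$, identity (3.2) reads $\frac54-\frac{317}{256}=\frac34\cdot\frac1{64}$. The polynomial (4.1) is $\lambda^2-\frac18\lambda+\frac14$, whose roots are nonreal and have modulus $\frac12$.

**Remark 5.1.** We do not reprove the separate statement on optimal parameters in [6, Theorem 4.1], which cannot hold as printed. The present example falls under its Case II (2), where every $\omega$ satisfying (3.1) is said to be optimal. For $\omega=\frac14$, however, (4.1) is $\lambda^2-\frac{251}{192}\lambda+\frac9{16}$, with nonreal roots of modulus $\frac34$. This choice converges, but more slowly than $\omega=\frac12$.

## 6. Conclusions

For symmetric positive definite $A$ and $Q$ and for $B$ of full column rank, the SSOR-like method converges exactly when $0<\omega<2$ and $M+N$ is positive definite. Both directions follow from identity (3.2). The remaining inequalities of Liang, Dai and Wang are the Schur complement test for $M+N$.
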